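# Exponential Delay under Static Routing in Lightly Loaded Stochastic Queueing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the delay function of minimum delay routing, namely the steady-state total queue length of a network of first-in-first-out links under a static routing policy. Classical routing algorithms replace this function by a sum of single-link terms, and the learning algorithm of Fu and Modiano is analyzed under the condition that it is convex. We show that both descriptions can be wrong by an exponential factor. For every $\rho>0$, we construct acyclic networks with $n$ links, Bernoulli arrivals, i.i.d. services bounded by $n$, and load at most $\rho$ on every link, that hold $2^{\Omega(\sqrt n)}$ packets on average. Fed directly at the same rates, the same links would hold at most $n^2$. The routing vector can be taken to be the midpoint of two routing vectors with polynomial queue lengths, which refutes the convexity conjecture of Fu and Modiano even in approximate form.**

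## I. Introduction

Minimum delay routing asks how to divide traffic among paths so that the average delay is smallest. The algorithms of Cantor and Gerla [3] and Gallager [4] minimize a sum of convex link costs, following Kleinrock's independence approximation [2]. Such a sum is exact for Poisson arrivals and exponential service [5]. Fu and Modiano [1] observed that in general the delay function depends on the service distributions, and proposed to learn it from observed queue lengths. Their guarantee requires the function to be convex. They stated that it is convex for non-overlapping paths, and conjectured that it is convex in every network.

Behind both approaches lies the question of how much the distributions can matter. On parallel links they matter only through variance factors, by Kingman's bound [17]. In a general network of first-in-first-out (FIFO) links whose service does not depend on a packet's path, Bramson [6] proved stability whenever all loads are below one. His theorem does not say how the queues scale with the size of the network. Comparison theorems give bounds for Markovian routing [7] and for trees [8]. Harchol-Balter and Wolfe [7] also gave an example with fixed paths in which constant service is worse than exponential service. Burchard, Liebeherr and Ciucu [9] found delays of order $H\log H$ on $H$ hops when packets keep their random sizes. To our knowledge, no superpolynomial lower bound was known for FIFO networks with i.i.d. arrivals and services at a fixed load.

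In this paper, we prove an exponential lower bound. For any $\rho>0$ and all large $n$, we construct an acyclic network with at most $n$ links and $n$ paths, and all loads at most $\rho$, whose mean total queue length is $2^{\Omega(\sqrt n)}$. At most one packet arrives per slot, and no link serves more than $n$. The service rates span an exponential range. However, we count packets rather than slots, so slow links do not explain the bound: a product-form network with the same rates holds $O(n)$ packets. We also give an upper bound of $2^{O(n\log n)}$, and show that no convex function approximates the delay function within a factor $2^{o(\sqrt n)}$.

Large FIFO delays are familiar when an adversary times the injections [10]–[13]. Andrews and Slivkins [14] used fluid queues to shape oscillating traffic under flow control, and Gamarnik and Meyn [15] obtained heavy-tailed queues from a specially designed scheduling policy. Our setting has no adversary, feedback or scheduler. The source almost never produces a large burst, so the network must assemble one from exponentially many small ones and must generate all the timing itself.

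Section II presents the model. Section III outlines the construction, and Section IV specifies and analyzes its blocks. Section V treats the upper bound and convexity, and Section VI concludes.

## II. Model and Problem Formulation

### A. Network Model

We use the model of [1]. A directed graph contains $K$ paths from a source to a destination. In each slot one packet arrives with probability $\lambda$, independently of other slots, and takes path $k$ with probability $r_k$. Link $e$ offers service $c_e(t)\in\{0,\dots,C_0\}$. The services are i.i.d. over time with mean $\mu_e$, and independent across links and of the arrivals. If $a_e(t)$ packets join link $e$ in slot $t$, then
$$Q_e(t+1)=[Q_e(t)+a_e(t)-c_e(t)]^+ .$$

Links are FIFO, and a packet served in slot $t$ joins its next queue in slot $t+1$. Simultaneous arrivals from the same link keep their order. Ties between incoming links are broken by any fixed or i.i.d. random priority. The *load* of $e$ is $\lambda\sum_{k:\,e\in\mathcal P_k}r_k/\mu_e$, where $\mathcal P_k$ is path $k$.

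### B. Problem Formulation

Our networks are acyclic with loads below one, so Loynes' construction [16], applied link by link, gives a stationary regime. The *delay function* is $D(\boldsymbol r)=\mathbb E\sum_eQ_e$ in that regime. By Little's law, the mean queueing delay is $D(\boldsymbol r)/\lambda$.

Fix $\rho\le 1/100$, without loss of generality. If link $e$ is fed directly by the source at rate $x\le\rho\mu_e$, Kingman's bound gives
$$\mathbb EQ_e\le\frac{x+C_0\mu_e}{2(\mu_e-x)}\le C_0 .$$
Treating $n$ links in isolation therefore predicts at most $nC_0$ packets. We ask whether $D(\boldsymbol r)$ is bounded by any polynomial in $n$ and $C_0$, and whether it is close to a convex function.

## III. The Construction

### A. Overview

A burst delays the packets behind it. A train of bursts, copied onto many links, can therefore push a smooth flow forward in time and gather it into a single burst. Done directly, this gains nothing. Pushing $G$ times farther takes $G$ times as many links, and each link then receives a $1/G$ share of the train.

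The gain comes from a *comb*, a family of flows that take turns in narrow cells of time. Consecutive flows of a comb form a long burst. A link stretches this burst, but after a small correction the flows form a comb again, permuted as in the baker's map. The correction uses only short bursts. A comb thus converts short bursts into long ones, at a cost in rate that does not depend on their length. This yields an *amplifier*, which turns a fixed pattern of bursts into one burst 16 times larger.

We chain $L$ amplifiers. The exponentially many small bursts needed by the first one are timed by a chain of *relays*, each of which turns one timing signal into several.

### B. Details of the Construction

A *flow* $X$ is the stream of packets of certain paths passing a given point, and $X(s,t]$ is its count in $(s,t]$. Its *rate* $x$ is the total arrival rate of those paths. It is *$(k,\beta)$-bounded* on an interval if $X(s,t]\le kx(t-s)+\beta$ on every subinterval. A *fresh* flow comes directly from the source. To *split* a flow is to assign its packets independently to branches with fixed probabilities. A description in these terms determines the paths and their rates, and hence $\lambda$ and $\boldsymbol r$.

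To obtain a graph, we join consecutive links, the source and the destination by *connectors* with constant service $C_0$. Connectors never queue. Packets that are no longer needed go to the destination.

We use two main kinds of component.

- A *circuit* is an acyclic network of constant size whose links have Bernoulli service. Each of its routes carries a fresh flow or a fixed share of an input flow. Its rates are constants in given *units* $(T,m)$, in which time is measured in multiples of $T$ slots and *mass* in multiples of $m$ packets.
- A *delay line* of length $\Delta$ slots consists of $N$ links in series. Each serves $C_0$ packets with probability $N/\Delta$ per slot, and otherwise none.

Two flows are *$\epsilon$-close* if their masses differ by at most $\epsilon$ on every interval of length at most one. Level $j$ has units $T_j=G^jT_0$ and $m_j=16^jm_0$.

Put $\gamma=\rho/8$. For a set $\mathcal S$ of times at least 2 apart, let $\Phi_{\mathcal S}$ be the fluid flow with density $0$ on $(\tau-1,\tau)$ and density $1+1/\gamma$ on $(\tau,\tau+\gamma)$ for each $\tau\in\mathcal S$, and density $1$ elsewhere.

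**Definition 1 (Pulse Stream).** *A level-$j$ pulse stream with pulse set $\mathcal S$ is a flow that, in units $(T_j,m_j)$, has rate 1 and is $\epsilon/2$-close to $\Phi_{\mathcal S}$. It must also be $(10,z)$-bounded on every interval that avoids all $[\tau-\frac32,\tau+\frac12]$, $\tau\in\mathcal S$. Here $z$ stands for $z_*m_0$ packets at every level.*

**Definition 2 (Request Stream).** *A level-$j$ request stream is a flow together with request times at least $2T_j$ apart, satisfying the following in units $(T_j/\Gamma,m_0)$. Its rate is at most $\xi$. Its mass in $(\tau,\tau+w]$ lies in $[1+\xi,1+3\xi]$ for each request $\tau$. Its other packets have mass at most $\xi$ in every unit interval.*

**Construction 1.** The following blocks are connected in series.

1. A *trigger* link serves $\lceil(1+2\xi)m_0\rceil$ packets with probability $1/T_*$ per slot, where $T_*=5^LT_L$, and otherwise none. A fresh flow feeds it at load $\rho$.
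2. For $j=L,\dots,1$, a relay turns level-$j$ requests into level-$(j-1)$ requests.
3. A last relay turns level-0 requests into level-0 pulses.
4. For $j=1,\dots,L$, an amplifier turns level-$(j-1)$ pulses into level-$j$ pulses.

*1) Choice of Parameters:* The parameters are fixed in the following order.

- The constants $G,\epsilon,z_*$ come from Proposition 1, and $\xi,w,\Gamma$ come from Proposition 2. They depend only on $\rho$.
- For a large integer constant $A$, we set
$$\alpha=1/A,\quad N=AL,\quad z_0=A^2L,\quad b=A^3L,\quad m_0=Nb,\quad T_0=A^5L^2 .$$
Like $z$, the quantity $z_0$ is a number of packets. We write $o(1)$ for terms that vanish as $A\to\infty$, uniformly in $L$ and $j$.
- The bound $C_0$ is a sufficiently large constant multiple of $m_0$. Finally, $L$ is large.

The total arrival rate is $\sum_jO(m_j/T_j)=O(1/A)$, and all service probabilities are below one. Transit slots shift flows by $o(1)$ time units and hold negligible mass, and we absorb them in the error terms.

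## IV. Theoretical Analysis

### A. Preliminaries

We observe the stationary network for $(2/\rho+2)T_*$ slots. Let $\mathcal G$ be the event that the following hold throughout this horizon.

1. Every fresh flow and every process of single-packet service opportunities, of rate $x$, satisfies $|X(s,t]-x(t-s)|\le\alpha x(t-s)+z_0$.
2. Among any $k$ consecutive packets at a split, a branch of probability $p$ receives $pk\pm(\alpha pk+z_0)$.
3. Every wave in a delay line takes time $(1\pm A^{-1/3})\Delta$. A *wave* is an imaginary packet that starts in any given slot and leaves each link at the first service opportunity.
4. For every relay and every slot, at most $\xi^2N$ of the relay's $N$ copies are bad. Bad copies are defined in Section IV-D, and occur independently with probability at most $\xi^2/2$.

The branches at a split are independent of the order in which packets reach it, because the network is acyclic. There are $e^{O(L)}$ conditions, with an implied constant independent of $A$ for large $L$. By Chernoff bounds, each fails with probability at most $e^{-\omega L}$, where $\omega\to\infty$ with $A$. Hence $\Pr(\mathcal G)\to1$ as $L\to\infty$.

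The statements in Sections IV-A to IV-D are deterministic and hold on $\mathcal G$. The letter $C$ denotes constants that may change between occurrences. A link with input $X$ and offered service $S$ has backlog
$$Q(t)=\sup_{s\le t}\{X(s,t]-S(s,t]\}.\tag{1}$$
Our first lemma is a standard network calculus estimate [18].

**Lemma 1.** *Let $\beta\ge z_0$. Suppose that from time $t_0$ on, for each link $e$ of a circuit, the packets bound for $e$ that enter the circuit in $(s,t]$ have mass at most $\mu_e(t-s)/2+\beta$. If the circuit holds mass $U_0$ at $t_0$, then it holds at most $C(U_0+\beta)$ thereafter, and at most $C\beta$ after time $t_0+C(U_0+\beta)$. From then on, its fresh flows are $(2,C\beta)$-bounded when they leave. The constant $C$ depends only on the circuit.*

*Proof.* The input to $e$ in $(s,t]$ is at most $\mu_e(t-s)/2+\beta$ plus the upstream content at time $s$. Use induction in topological order. The output of a fresh flow in $(s,t]$ is at most its input plus the content at time $s$. ∎

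Since loads are at most $1/100$, the hypothesis holds, with $C\beta$ in place of $\beta$, whenever the input is $(10,\beta)$-bounded.

In the *fluid model* of a circuit, fresh flows and services have constant density and splits are exact. Fluid that enters link $e$ at time $t$ leaves at $t+Q_e(t)/\mu_e$.

**Lemma 2.** *Fix a circuit and a periodic set $\mathcal S$. There are constants $C,H$ such that the following holds for each fixed $\epsilon\in(0,1]$ and large $A$. If the input is always $(2,2)$-bounded and is $\epsilon$-close to $\Phi_{\mathcal S}$ on $[t_0,t_1]$, then every flow of the circuit is $C\epsilon$-close to its fluid counterpart on $[t_0+H,t_1]$.*

*Proof.* By Lemma 1, busy periods have bounded length in both systems. Consider a link whose inputs are $C\epsilon$-close on every route. By (1), its two backlogs differ by at most $C\epsilon$. In each system the backlog consists of the arrivals after some recent time, up to the arrivals of one slot. The fluid input between these two times therefore has mass at most $C\epsilon$, and so does the input of each route. Hence the backlogs of each route differ by at most $C\epsilon$, and its outputs are $C\epsilon$-close. Use induction on the links. ∎

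**Lemma 3.** *If at most $C_0/2$ packets enter a delay line in every interval of length $2\Delta$, then, once its initial content has drained, every packet is delayed by $(1+o(1))\Delta$.*

*Proof.* A wave removes the first $C_0$ packets present when it starts, or all of them if there are fewer. So a content $U$ becomes at most $(U-C_0)^++C_0/2$ after time $2\Delta$, and is eventually at most $C_0/2$. From then on every service empties its link, and packets move as waves. ∎

Every line below receives $O(m_0)$ packets in time $2\Delta$, so the hypothesis holds by the choice of $C_0$.

**Lemma 4 (Filter).** *Let $\beta/\beta'\ge1$ be a constant and let $z_0=o(\beta')$. A constant number of delay lines can delay each packet of a flow of rate $x$ by at most $2\beta/x$, so that the following holds. If the input is $(2,\beta)$-bounded on $[t_0,t_1]$, then the output is $(10,\beta')$-bounded on $[t_0+2\beta/x,t_1]$.*

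*Proof.* Put $k=\lceil5\beta/\beta'\rceil$ and $\Delta=\beta'/(5x)$. Split the flow equally among lines of lengths $\Delta,2\Delta,\dots,k\Delta$. The packets leaving the $k$ lines in an interval of length $\Delta/2$ entered in $k$ disjoint, adjacent intervals of length $\Delta$. Their mass is at most
$$(1+\alpha)(2xk\Delta+\beta)/k+kz_0\le5x\Delta=\beta'.$$
Cover an arbitrary interval by intervals of length $\Delta/2$. ∎

*Start-up.* Arrange the links in $O(L)$ layers in topological order, counting a delay line as one layer and letting parallel copies share layers. In Section IV-E we will restrict to the event that the network holds at most $3^L$ packets at each *checkpoint* $t_k=k4^LT_L$, $k=O(L)$, and that the trigger is silent until well after the last checkpoint.

Suppose that from $t_k$ on, the input to a link of layer $k$ in any interval is at most half its mean single-packet service plus $3^L$. Then the link empties before $t_{k+1}$, since that service has rate at least $1/T_L$. After this, (1) involves only times later than $t_k$. Delay lines drain in the same way. The bounds for layer $k$ then supply the same hypothesis for layer $k+1$, as in Lemma 1. We may therefore argue as though the input of each block had always satisfied its assumptions.

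### B. Gates

This subsection concerns the fluid model with input $\Phi_{\mathcal S}$, where $\mathcal S\subset3\mathbb Z$. Let $u<v\le u+1$. An *$\eta$-gate for $(u,v)$* is a circuit with one route open to an outside *passenger* flow, together with a number $\kappa>0$. For every passenger with mass at most $\kappa$ per unit interval, all loads must be at most $\rho$ and the following must hold.

- (G1) For $\tau\in\mathcal S$, passenger fluid entering after $\tau+u+\eta$ leaves after $\tau+v-\eta$.
- (G2) If $t$ lies in no interval $(\tau+u-\eta,\tau+v+\eta)$ with $\tau\in\mathcal S$, then fluid entering by time $t$ leaves by time $t+\eta$.

Thus a gate holds the passenger during each interval $\tau+(u,v)$ and releases it at the end.

**Lemma 5.** *For all $\gamma<u<v\le u+1$ and $\eta>0$, there is an $\eta$-gate for $(u,v)$. Neither the circuit nor $\kappa$ depends on $\mathcal S$.*

*Proof.* Call an interval *attainable* if it has an $\eta$-gate for every $\eta$.

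(a) The union of two overlapping attainable intervals is attainable if its length is at most one. To see this, put sufficiently precise gates in series, the earlier one first.

(b) Suppose that for each $\eta$ there is a $\theta>0$ with the following property. For every $\eta'>0$, some circuit produces a flow which, alone on a link of load at most $\rho/2$, causes delay at least $\theta$ on $\mathcal S+[u+\eta,v-\eta]$ and at most $\eta'$ outside $\mathcal S+(u-\eta/2,v+\eta/2)$. Then $(u,v)$ is attainable.

Indeed, take $k=\lceil1/\theta\rceil$ and $\eta'=\eta/(4k)$. Split the flow equally among $k$ links, each with $1/k$ of the service rate, and send the passenger through all of them. The passenger can only increase their delays, which gives (G1). For small $\kappa$ it adds at most $\eta'$ to each delay, which gives (G2).

(c) Let $\gamma<a\le\rho/2=4\gamma$. On a link of rate $1+1/a$, the flow $\Phi_{\mathcal S}$ has positive backlog exactly on $\mathcal S+(0,a)$. By (b), $(0,a)$ is attainable.

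(d) Let $(u,v)$ be attainable with $v-u\ge\gamma$, and let $0<a\le\rho\gamma/2$. Send a fresh flow through an $\eta'$-gate for $(u,v)$, and normalize its rate to one. Mass $v-u\pm O(\eta')$ emerges within $2\eta'$ of each $\tau+v$. Apart from mass $O(\eta')$ per pulse, the remaining fluid is delayed by at most $\eta'$. Feed this flow to a link of rate $1+(v-u)/a\ge2/\rho$. For $2\eta'\le y\le a$, the backlog at time $\tau+v+y$ is $(v-u)(1-y/a)\pm O(\eta')$. Outside $\mathcal S+(v-2\eta',v+a)$, it is $O(\eta')$. By (b), $(v,v+a)$ is attainable.

Call $v$ a *start* if $(v,v+a)$ is attainable for all $0<a\le\rho\gamma/2$. By (c) and (d), every point of $(\gamma,4\gamma]$ is a start. Suppose every point of $(\gamma,V]$ is a start, with $V\ge4\gamma$, and let $V<v<V+\rho\gamma/2$. Then $(v-\gamma,v)$ is attainable by (a), so $v$ is a start by (d). Hence every $v>\gamma$ is a start, and (a) completes the proof. ∎

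A gate can be scaled down. If it receives a share $f$ of the input and all its rates are multiplied by $f$, it accepts passengers of size $f\kappa$.

### C. The Amplifier

**Proposition 1.** *There are constants $G\ge32$, $\epsilon\in(0,\frac14)$ and $z_*>0$, a pattern $P\subset3\mathbb Z\cap[3,G-3]$, and for each $j\ge1$ a block with $O(L)$ links and loads at most $\rho$, with the following property.*

*Let $\Sigma$ be a set of times at least $2T_j$ apart. Suppose the input is a level-$(j-1)$ pulse stream whose pulse set is obtained from $\Sigma+PT_{j-1}$ by moving each point by at most $\epsilon\gamma T_{j-1}/4$. Then the output is a level-$j$ pulse stream with pulse set $\Sigma+T_j$. For each $\sigma\in\Sigma$, the block holds at least $m_j/4$ packets throughout $[\sigma+T_j/2,\sigma+T_j]$.*

*Proof.* We use the units of level $j-1$ and call $1/60$ of a time unit a *cell*. Fix an even integer $q\ge20/\rho$. Let $B$ be a large multiple of $180q^2$, and put $h=B/q$ and $\ell=B/q^2$. Let $\mathcal S$ consist of the multiples of 180 cells that are not multiples of $B$ cells. Thus $\mathcal S$ is $3\mathbb Z$ with one pulse missing in each period of $B$ cells. Steps 1 to 3 take place in the fluid model with input $\Phi_{\mathcal S}$.

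*Step 1: Creating a comb.* In Steps 1 and 2, time is measured in cells and mass in multiples of a small number $\nu$. A *comb* consists of $B$ flows indexed by $k\in\mathbb Z_B$. The fluid of flow $k$ alternates between *cores* of mass $1-1/B$ and remainders of mass $1/B$. Its successive cores pass within one cell of the successive points of $k+B\mathbb Z$.

To create flow $k$, cover the interval
$$(B+k+\tfrac12-180,\ B+k-\tfrac12+180)$$
exactly by a chain of intervals of length at most 60, with consecutive overlaps of at least 15. Their translates by $\mathcal S$ cover all times except the *holes* $[k-\frac12,k+\frac12]+B\mathbb Z$. Send a fresh flow of rate $1/B$ through $\eta$-gates for these intervals, and repeat the whole series $B$ times.

Consider fluid that is at least $\eta$ past a hole. By (G1), each repetition advances it by at least seven cells or brings it to within $\eta$ of the next hole. By (G2), fluid born before the center of a hole is pushed past that center by at most $\eta$ per gate. For small $\eta$, the fluid born in $[k-B+1,k]$ therefore leaves in $[k-1,k+1]$. This gives the cores.

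*Step 2: Using and restoring a comb.* A *round with offset $o$* divides the comb into $q$ groups. For $0\le g<q$, put $o_g=o+gh$. Group $g$ consists of the flows $o_g+x$ with $0\le x<h$. It shares a link of rate $c=(1+1/q)/2$ with a fresh flow of rate $1/q$, called its *reader*. The load is at most $4/q\le\rho$.

First replace the group by fluid of density one on $[o_g,o_g+h]+B\mathbb Z$. The link is then empty at time $o_g$, and it maps entry times to exit times by
$$o_g+x\mapsto o_g+2x,\qquad o_g+h+y\mapsto o_g+2h+\frac{y}{qc},\qquad 0\le x,y\le h.\tag{2}$$

Up to an additive constant, the cumulative input of the actual group differs from that of the replacement by at most 5. The remainders contribute at most 1, the cores in progress at most 3, and replacing a staircase by a ramp at most 1. By (1), the backlogs differ by at most 10, so the exit times differ by at most 20.

The core of flow $o_g+x$ therefore leaves within 22 cells of $o_g+2x$. Assign it the target
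$$\pi=o_g+2x+(g\bmod2)+30 .$$
Modulo $B$, the even groups fill all residues of one parity and the odd groups fill the others. So the targets form a permutation of $\mathbb Z_B$.

Each core lies in $[\pi-53,\pi-8]$. For $0\le i<180$, send all flows with $\pi\equiv i\pmod{180}$ through gates for $(i+120,i+180)$ and $(i+300,i+360)$, with precision a quarter of a cell. No two consecutive pulses are missing, so at least one of the two gates acts on $(\pi-60,\pi)$. Each core leaves within one cell of its target, and the flows form a comb again.

By (2), the reader emits mass at least $h/q=\ell$ during the *window* $[\phi-\ell,\phi+3\ell]$, where $\phi=o_g+2h$. This happens in every period.

*Step 3: The budget.* A round uses 360 gates, each with a passenger of mass at most $60q\nu$ per time unit. By Lemma 5 and scaling, the round needs a share $C_1\nu$ of the input, where *$C_1$ does not depend on $B$*. Step 1 needs a share $C_2\nu$, where $C_2$ may depend on $B$.

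Choose $B\ge320C_1q^4$, then a multiple $M$ of $q$ with $M\ge C_2/C_1$, and set $\nu=160q^4/(MB)$. Creating the comb and running $M$ rounds needs a share at most $2C_1M\nu\le1$.

Let the offsets cycle through $0,\ell,\dots,(q-1)\ell$. Each phase $\phi\equiv i\ell\pmod B$, $0\le i<q^2$, then occurs $M/q$ times. Let $Y_i$ be the union of the readers with that phase. In the mass unit of level $j-1$, the flow $Y_i$ has rate $\nu M/q^2=160/\ell$ per cell, and mass at least $\nu\ell M/q=160q$ in each of its windows.

*Step 4: The conveyor.* We return to the stochastic network. Let $G$ be a large multiple of the period $B/60$, and let $P=\mathcal S\cap[0,G]$ in time units. The input is $(2,2)$-bounded. For each $\sigma\in\Sigma$, it is $\epsilon$-close to $\Phi_{\sigma+\mathcal S}$ on $[\sigma,\sigma+G]$.

The circuit built so far does not depend on $G$. Lemmas 1 and 2 therefore give constants $\epsilon$, $C$ and $H\ge B$, independent of $G$, with the following properties.

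- Each $Y_i$ is always $(2,C)$-bounded. It is $(2,Cz)$-bounded on intervals that avoid $E=\bigcup_\sigma[\sigma-H,\sigma+G+H]$.
- Each window of $Y_i$, shifted by $\sigma$, that lies in $[\sigma+H/2,\sigma+G]$ carries mass at least $120q$.

Put $p=60G/\ell$ and $f=16/(p\ell)$. Split each $Y_i$ into $p$ shares of rate $10f$ per cell, and give each share its own link of rate $20f/\rho$. A fresh flow $F$ of rate $f$ makes $p$ *sweeps*, each through one link of every phase. It then crosses a *limiter*, a link of rate $(1+1/\gamma)f$. All loads are at most $\rho$. Since $60Gf=16$, the flow $F$ has rate one in the units of level $j$.

Each window brings its link at least $7\ell$ cells of work. A packet that starts a sweep in $[\phi+3\ell,\phi+4\ell]$, relative to $\sigma$, therefore finishes it after $\phi+6\ell$. So within $[\sigma+H,\sigma+G-H]$, every sweep takes at least $\ell$ cells. As $p\ell$ cells make $G$ time units, no packet born in that interval reaches the limiter before the interval ends.

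*Step 5: The output.* Switch to the units of level $j$, and put $\theta=H/G$. Let $U(t)$ be the mass of $F$ in the conveyor and the limiter. Let $\bar U(t)$ rise linearly from 0 to 1 on each $[\sigma,\sigma+1]$, fall linearly to 0 on $[\sigma+1,\sigma+1+\gamma]$, and vanish elsewhere. Step 4 and the rate of the limiter give
$$U(t)\ge\bar U(t)-C\theta-o(1).\tag{3}$$

For the reverse bound, let $F_i$ count the departures of $F$ from its $i$th link. That link has offered service $S_i$ and other input $X_i$. If it was last empty at time $s$, then
$$F_i(t)\ge F_{i-1}(s)+\big(S_i(s,t]-X_i(s,t]\big)^+ .$$
The last term is at least
$$(1-\alpha)(1+1/\gamma)\,|(s,t]\setminus E|-C\theta\,\#(s,t]-Cz,$$
where $\#(s,t]$ counts the endpoints of $E$ in $(s,t]$. This is trivial for intervals inside $E$, and otherwise follows from the two bounds on the readers. Iterating backward over the links gives
$$U(t)\le\sup_{s\le t}\big\{(1+\alpha)(t-s)-(1-\alpha)(1+1/\gamma)|(s,t]\setminus E|+C\theta\,\#(s,t]\big\}+C_Gz,$$
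where only $C_G$ depends on $G$.

The gaps of $E$ have length at least $1-2\theta$, so only its most recent component matters. Hence $U\le\bar U+C\theta+C_Gz+o(1)$. Moreover, $U\le C_Gz$ outside the intervals $[\sigma-\frac14,\sigma+\frac54]$.

The output in $(s,t]$ equals the births in $(s,t]$ plus $U(s)-U(t)$, while $\Phi_{\Sigma+1}(s,t]=t-s+\bar U(s)-\bar U(t)$. For large $G$ and then small $z_*$, the two flows are $\epsilon/4$-close. Away from the intervals above, the output is $(2,2C_Gz)$-bounded.

Finally, apply Lemma 4 with $\beta=2C_Gz$ and $\beta'=z$. The filter delays packets by at most $4C_Gz_*$ time units, so for small $z_*$ its output satisfies Definition 1. The claim about the content follows from (3). ∎

### D. The Relay

Put $\delta=\epsilon\gamma/8$.

**Proposition 2.** *There are constants $\xi,w,\Gamma$ and, for each $j\ge0$, a block with $O(L)$ links and loads at most $\rho$ with the following property. Given a level-$j$ request stream, each request $\tau$ determines a time $\tau'$ with $|\tau'-\tau-T_j|\le\delta T_j$ such that:*

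- *for $j\ge1$, the output is a level-$(j-1)$ request stream, with one request within $\delta T_{j-1}$ of each point of $\tau'+PT_{j-1}$ and no others;*
- *for $j=0$, the output is a level-0 pulse stream with pulses at the times $\tau'$.*

*Proof.* Time is measured in units of $T_j/\Gamma$. In Steps 1 to 3, every $C$ is an absolute constant.

*Step 1: Forming sorted batches.* Split the input equally among $N$ copies of the following network, in which the mass unit is $b$ packets. The first link offers single-packet services at rate one. It also offers services of $b$ packets, at a constant rate of $J$ per time unit.

A copy is *good* for $\tau$ if its first large service after $\tau$ falls in $(\tau+w,\tau+\xi/2]$, and *bad* otherwise. Given $\xi$, choose $J$ large and then $w$ small, so that a copy is bad with probability at most $\xi^2/2$.

In a good copy, that service releases a batch of mass exactly one. Call this batch *exceptional*. In a bad copy, call the packets of the request exceptional. They have mass at most 2 and leave by $\tau+2$. In both cases, the other packets leaving the link have mass at most $C\xi$ per unit interval.

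Next comes a binary tree of links, indexed by the binary words of length less than a large constant $d$. Put $h=4/d$. A word of length $i$ has service rate $2^{-i}/h$. Packets are split equally among the leaves and travel from the root to their leaf. Those bound for the $p$th leaf in lexicographic order first cross $p$ extra connectors, so a batch reaches the root sorted by leaf.

A fresh flow of *riders*, of rate $\xi/h$ and divided equally among the leaves, also enters the root. The loads are at most $2\xi$.

*Step 2: The delay of the riders.* We claim the following for a rider born at time $t$.

(i) If $t$ lies in no interval $[\tau,\tau+20]$, the rider leaves by $t+C\xi$.

(ii) If its copy is good for $\tau$ and $t\in[\tau+\xi,\tau+20]$, it leaves within $C\xi$ of $\max\{t,\tau+g\}$. Here $g$ is $h$ plus $h/2$ times the number of ones in its leaf.

Trace back from the rider to the packet that opened its busy period at the leaf, then to the packet that opened that packet's busy period at the parent, and so on. Let the last packet found reach the root at time $t_0$. All links preserve the order at the root. So the rider leaves at $t_0$ plus the time the $d$ links need to serve their packets from $d$ consecutive subintervals of $[t_0,t]$.

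For large $d$, the non-exceptional packets that reach the root in an interval of length $y$ need time at most $2\xi y+C\xi h$ at any link. The exceptional packets of one request need at most $2h$. If $k$ requests are involved, the exit time is at most
$$t_0+2\xi(t-t_0)+C\xi+8k.\tag{4}$$
In case (i) we have $t-t_0\ge17k$, which proves (i). The same bound shows that, in a good copy, all packets ahead of the batch leave the tree by $\tau+C\xi$.

Now follow the batch. Let $s_v$ be $h/2$ times the number of ones in the word $v$. For $0<y\le1$, link $v$ completes a fraction $y$ of its part of the batch at a time between $\tau+s_v+yh-o(1)$ and $\tau+s_v+yh+C\xi$. This holds at the root. It passes to the children with only an additional $o(1)$ error, because child $v0$ receives the first half of the part of $v$, child $v1$ receives the second half, and each has half the rate.

The batch thus clears the leaf within $C\xi$ of $\tau+g$, which gives the lower bound in (ii). For the upper bound, stop the trace if it meets the last packet of the batch at some link. The estimate used for (4) then gives the exit time bound $\tau+g+2\xi(t-\tau)+C\xi$. If the trace never meets the batch, (4) applies with $k=0$. This proves (ii).

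For a uniformly random leaf, $g$ has mean $1+3/d$ and variance at most $1/d$. For large $d$, all but a fraction $\xi^2$ of the leaves therefore have $|g-1|\le\xi$.

Let $Z$ be the union of the riders leaving all copies. Its rate is $\xi d/4$ in the mass unit $m_0$. Normalize this rate to one. The atypical leaves and the leaves of bad copies then have total service rate at most $2\xi$. By (i) and (ii), $Z$ has mass $1\pm C\xi$ within $C\xi$ of each $\tau+1$, and it is $(2,C\xi)$-bounded between these piles.

*Step 3: Sharpening.* Put $u=\rho/100$ and $\tau_1=\tau+1+u/2$. Filter $Z$ by Lemma 4, with $\beta=C\xi$ and a small constant $\beta'=\zeta$. Fix $\xi\ll u$. Each pile then lies well inside $[\tau_1-u,\tau_1]$ and has mass between $3/4$ and $2$. Between piles the flow is $(10,\zeta)$-bounded.

Let $I=\Gamma/u$ be an integer and let $R$ be a constant. Split the flow into $I+R$ equal shares, and renormalize so that each share has rate one.

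- For $0\le i<I$, share $i$ is delayed by $iu$ and feeds a link of rate $1/(6u)$.
- The last $R$ shares are delayed together by $\Gamma$. They are then separated, and each feeds a link of rate $1/(50u)$.

A fresh flow $V$ of rate at most $\zeta/\Gamma$ crosses these $I+R$ links in order. By induction along the links, the estimates below bound its delay by $\Gamma+3$. It therefore adds at most $C\zeta$ to the delay of any link.

The pile of share $i<I$ brings between $4u$ and $13u$ of work. A packet that reaches link $i$ after $\tau_1+iu$ thus leaves after $\tau_1+(i+1)u$. So every packet born after $\tau+2$ reaches the last $R$ links after $\tau_1+\Gamma$.

Let $W(t)$ be the delay at a constant-rate server of rate $1/(50u)$ fed by the average of the last $R$ shares. The delay at each of the last $R$ links is within $C\zeta$ of $W$. Define $\tau'$ as the first zero of $W$ after $\tau_1+\Gamma$. The bounds on the pile give $30u\le\tau'-\tau_1-\Gamma\le120u$. Since the input after the pile is $(10,2\zeta)$-bounded,
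$$\tau'-\frac{\tau'-t}{10}-C\zeta\le t+W(t)\le\tau',\qquad \tau_1+\Gamma\le t\le\tau'.$$
Each of the last $R$ links thus reduces a packet's distance to $\tau'$ tenfold, up to $C\zeta$. From $\tau'$ until the next pile, all $I+R$ links have delay at most $C\zeta$.

Put $w'=10^{-R}+C(I+R)\zeta$. We conclude that the packets of $V$ born in $[\tau+2,\tau']$ leave within $w'$ of $\tau'$, and that packets born outside all intervals $[\tau,\tau']$ are delayed by at most $w'$.

*Step 4: The output.* Choose $\Gamma$ large, and then $R$ and $\zeta$ so that $w'\le w/(4G)$. None of these constants depends on $d$, whereas the rate of $Z$ is proportional to $d$. By taking $d$ large, we can give $V$ any prescribed constant rate $v$ in the mass unit $m_0$. Note also that $\Gamma\le\tau'-\tau\le\Gamma+2$, which gives the stated bound on $\tau'$.

For $j\ge1$, take $v=(1+2\xi)|P|/\Gamma$. Split $V$ equally among delay lines of lengths $xT_{j-1}$, $x\in P$. Each line delivers mass $(1+2\xi)(1\pm3/\Gamma)$ in a window of length $w$, measured in the next level's time unit. All other packets together have mass at most $5v$ per unit interval. For large $\Gamma$, this is the required request stream.

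For $j=0$, take $v=1/\Gamma$ and pass $V$ through a link of rate $(1+1/\gamma)v$. In units $(T_0,m_0)$, the output is $O(1/(\gamma\Gamma))$-close to the ideal flow with pulses at the times $\tau'$. Away from the pulses it is $(2,O(1/\Gamma))$-bounded. For large $\Gamma$, it satisfies Definition 1. ∎

### E. Exponential Delay

**Theorem 1.** *For every $\rho>0$ there is a $c>0$ such that the following holds for all large $n$. There are an acyclic network with at most $n$ links, at most $n$ paths and $C_0\le n$, and a routing vector $\boldsymbol r$ under which every load is at most $\rho$, such that*
$$D(\boldsymbol r)\ge2^{c\sqrt n}.$$

The single-link prediction of Section II-B for this network is at most $n^2$. Any approximation that adds up single-link terms, each polynomial in $C_0$ and $1/(1-\text{load})$, can therefore miss the delay by an exponential factor. No fixed amount of spare capacity prevents this.

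*1) Proof of Theorem 1:* Construction 1 has $O(L)$ blocks of $O(L)$ links each. Each block gives birth to $O(L)$ paths, and each path visits at most the following block as well. So the number of links, the number of paths and $C_0$ are all $O(L^2)$. It suffices to prove $D(\boldsymbol r)\ge2^L$ for large $L$.

Suppose not. Including packets in transit, the mean content of the network is then at most $2^{L+1}$. By stationarity and Markov's inequality, the content is at most $3^L$ at all $O(L)$ checkpoints with probability tending to one.

Consider also the event that the trigger offers no service in the first $2T_*/\rho$ slots, exactly one service in the next $T_*$ slots, and none in the last $T_*$ slots. Its probability is at least a positive constant depending on $\rho$. Hence this event, the checkpoint event and $\mathcal G$ hold together with probability at least some $c_1>0$, independent of $L$.

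On their intersection, start-up ends long before the trigger fires, and a full batch is waiting when it does. The trigger's output is therefore a level-$L$ request stream with one request. Proposition 2 gives request streams at all lower levels, and by induction the level-$j$ requests are at least $\frac52T_j$ apart.

Define $\Theta_0=T_0$ and $\Theta_j=\Theta_{j-1}+2T_j$. We claim that level $j$ carries a pulse stream with exactly one pulse for each level-$j$ request $\tau$, located within $\delta T_j$ of $\tau+\Theta_j$. For $j=0$ this is Proposition 2.

Suppose the claim holds at level $j-1$. The pulses descending from a level-$j$ request $\tau$ lie within $2\delta T_{j-1}=\epsilon\gamma T_{j-1}/4$ of the points of $\tau'+\Theta_{j-1}+PT_{j-1}$. Proposition 1 gives a pulse at $\tau'+\Theta_{j-1}+T_j$, which is within $\delta T_j$ of $\tau+\Theta_j$. This proves the claim.

In particular, the last amplifier holds at least $m_L/4$ packets for $T_L/2$ slots within the horizon. Averaging over the horizon gives
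$$2^{L+1}\ \ge\ c_1\,\frac{(m_L/4)(T_L/2)}{(2/\rho+2)\,5^LT_L}\ \ge\ c_2\left(\frac{16}{5}\right)^L$$
for a constant $c_2>0$. This is false for large $L$. ∎

## V. Upper Bound and Convexity

A standard burstiness argument [19] shows that the mean in Theorem 1 is finite and at most exponential.

**Proposition 3.** *If an acyclic network has $n$ links, $C_0\le n$, service rates at least $2^{-n}$ and loads at most $1/2$, then $D(\boldsymbol r)\le2^{O(n\log n)}$.*

*Proof.* Say that $Y\ge0$ has *scale* $\theta$ if $\mathbb Ee^{Y/\theta}\le2$. Scales add under sums, without any independence assumption. Let $X_e$ count the source arrivals bound for $e$, and let $U(s)$ be the content upstream of $e$. By (1),
$$Q_e(t)\le\sup_{s\le t}\Big\{X_e(s,t]-S_e(s,t]+\frac{\mu_e}4(t-s)\Big\}+\sup_{s\le t}\Big\{U(s)-\frac{\mu_e}4(t-s)\Big\}.\tag{5}$$
The first term is the maximum of a random walk whose increments are $O(C_0)$, with mean at most $-\mu_e/4$ and second moment $O(C_0\mu_e)$. By the exponential martingale bound, it has scale $O(C_0)$. If $U(s)$ has scale $\theta\ge C_0$, a union bound over $s$ shows that the second term has scale $O(\theta\log(2+\theta/\mu_e))$. Adding the links in topological order, each one multiplies the scale of the total content by $n^{O(1)}$. ∎

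**Theorem 2.** *For all large $n$ there is an acyclic network with at most $n$ links, at most $n$ paths and $C_0\le n$, with routing vectors $\boldsymbol r^0,\boldsymbol r^1$ of load at most $1/50$, such that*
$$D(\boldsymbol r^0),\,D(\boldsymbol r^1)\le n^{O(1)}\qquad\text{and}\qquad D\Big(\frac{\boldsymbol r^0+\boldsymbol r^1}2\Big)\ge2^{\Omega(\sqrt n)}.$$

Theorem 2 refutes the conjecture of [1], and shows that no convex function approximates $D$ within a factor $2^{o(\sqrt n)}$. It does not affect the results of [1] for non-overlapping paths.

*Proof.* Take Construction 1 with $\rho=1/100$ and number its blocks consecutively. Double the total arrival rate, and add a connector from the source to the destination as a bypass. Under $\boldsymbol r^i$, the paths born in blocks of parity $i$ get twice their original rates, the other original paths get rate zero, and the remaining traffic takes the bypass. The midpoint restores all the original rates, so Theorem 1 applies to it.

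Under either endpoint, the network falls apart into pieces of at most two consecutive blocks. Each piece has a constant number of layers when a delay line counts as one layer, and all service rates are at least $2^{-O(L)}$.

The argument of (5) applies to a whole delay line. Divide time into slices of length $2\Delta$. Independently for each slice, with probability at least $1/2$, the wave launched at its start finishes within it. In that case it removes $C_0$ of the packets then present, or all of them. The line's content is therefore at most that of a single queue with this i.i.d. service per slice, plus the arrivals of two slices. By the choice of $C_0$, that queue has load at most $1/2$.

Each layer thus multiplies the scale of the content by at most $L^{O(1)}$. Every piece has mean content $L^{O(1)}$, and there are $O(L)$ pieces. ∎

## VI. Conclusion

We showed that static routing in an acyclic FIFO network with i.i.d. arrivals and services can produce exponentially long queues at arbitrarily low load. In general, the delay function is therefore far from every sum of single-link queue lengths and from every convex function. Polynomial delay guarantees for overlapping paths need assumptions beyond low load and bounded i.i.d. arrivals and services.

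The construction is a worst case with very large constants, and it says nothing about typical topologies. It remains open where the true exponent lies between $\sqrt n$ and $n\log n$, and whether superpolynomial delay is possible when all service rates are within a polynomial factor of one another.

## References

[1] X. Fu and E. Modiano, "A learning approach to minimum delay routing in stochastic queueing networks," in *IEEE INFOCOM*, 2023.

[2] L. Kleinrock, *Communication Nets: Stochastic Message Flow and Delay*, McGraw-Hill, 1964.

[3] D. Cantor and M. Gerla, "Optimal routing in a packet-switched computer network," *IEEE Transactions on Computers*, Vol. 23, 1974.

[4] R. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Transactions on Communications*, Vol. 25, 1977.

[5] F. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.

[6] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Systems*, Vol. 22, 1996.

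[7] M. Harchol-Balter and D. Wolfe, "Bounding delays in packet-routing networks," in *ACM STOC*, 1995.

[8] M. Mitzenmacher, "Constant time per edge is optimal on rooted tree networks," *Distributed Computing*, Vol. 10, 1997.

[9] A. Burchard, J. Liebeherr, and F. Ciucu, "On superlinear scaling of network delays," *IEEE/ACM Transactions on Networking*, Vol. 19, 2011.

[10] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. Williamson, "Adversarial queuing theory," *Journal of the ACM*, Vol. 48, 2001.

[11] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu, and J. Kleinberg, "Universal-stability results and performance bounds for greedy contention-resolution protocols," *Journal of the ACM*, Vol. 48, 2001.

[12] R. Bhattacharjee, A. Goel, and Z. Lotker, "Instability of FIFO at arbitrarily low rates in the adversarial queueing model," *SIAM Journal on Computing*, Vol. 34, 2005.

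[13] J. Bennett, K. Benson, A. Charny, W. Courtney, and J.-Y. Le Boudec, "Delay jitter bounds and packet scale rate guarantee for expedited forwarding," *IEEE/ACM Transactions on Networking*, Vol. 10, 2002.

[14] M. Andrews and A. Slivkins, "Oscillations with TCP-like flow control in networks of queues," arXiv:0812.1321.

[15] D. Gamarnik and S. Meyn, "On exponential ergodicity of multiclass queueing networks," arXiv:math/0612544.

[16] R. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proceedings of the Cambridge Philosophical Society*, Vol. 58, 1962.

[17] J. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, Vol. 49, 1962.

[18] R. Cruz, "A calculus for network delay, Parts I and II," *IEEE Transactions on Information Theory*, Vol. 37, 1991.

[19] O. Yaron and M. Sidi, "Performance and stability of communication networks via robust exponential bounds," *IEEE/ACM Transactions on Networking*, Vol. 1, 1993.
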